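# Phase of Time-Invariant Nonlinear Systems via Complex Jacobian Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study complex Hermitian inequalities on the Jacobians of a real Lipschitz map. If such an inequality is concave in the Jacobian, we show that it is equivalent to the same inequality on input and output signals, integrated over positive frequencies with the weight $\omega$. This weight defines a nonlinear phase, called the Dirichlet phase. It agrees with the usual phase for linear time-invariant systems and equals the phase of the Jacobians for monotone static maps. For contracting state-space models it is bounded by a linear matrix inequality on the Jacobians. We prove an $\mathcal L_2$ small phase theorem for time-invariant, incrementally stable systems with static characteristics, one of which is strictly proper. Its generalized version gives an off-axis circle criterion for multivariable nonlinearities that have no potential. We also extend Krasovskii's global stability theorem to complex Lyapunov matrices $Z$ with $\mathrm{He}(jZ)>0$. As an application, we find the exact damping that prevents flutter under strongly monotone, cocoercive forces of given phase.

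**Index Terms.** Small phase theorem, nonlinear systems, Hilbert transform, off-axis circle criterion, Krasovskii's theorem, harmonic extension.

## I. Introduction

The phase of a linear time-invariant (LTI) system has a sign, and feedback design depends on telling lead from lag. The sign comes from examining positive frequencies only. For multivariable systems, this leads to the phase defined through the numerical range [2]. Its state-space test is a linear matrix inequality (LMI) with a complex unknown [2], [3].

For nonlinear systems, passivity and counterclockwise dynamics [4] play the roles of the sectors $[-\pi/2,\pi/2]$ and $[-\pi,0]$. Chen, Zhao, Chen, Khong and Qiu [1] introduced a quantitative phase by means of the Hilbert transform and proved a small phase theorem for it. Later notions include the singular angle [5], which is unsigned, and the signed scaled graph [6], which takes its sign from the Hilbert transform.

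The main difficulty is to obtain the phase of a given nonlinear model. The estimates for nonlinear systems in [1] come from sector bounds and passivity indices. They are symmetric about zero and deteriorate as the gain varies. This is partly a feature of the definition: we shall see that saturation has the full phase $[-\pi/2,\pi/2]$ in the sense of [1]. A state-space theory is left for future work in [1].

One would like to read the phase from the Jacobians, as one reads an incremental gain. The usual argument treats the Jacobian along a trajectory as an arbitrary time-varying matrix. Such a matrix mixes positive and negative frequencies, so only real inequalities survive and the sign is lost.

In this paper, we show that complex inequalities do survive, provided that the frequency $\omega$ is given the weight $\omega$. The proof evaluates the Jacobian on a harmonic surface spanning the trajectory. The results are as follows.

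1. A Hermitian inequality that is concave in the Jacobian of a Lipschitz map is equivalent to a half-axis inequality on its signals (Theorem 1). This gives the exact phase of every monotone Lipschitz map.
2. For a contracting model, a common solution of the half-axis LMIs of the Jacobians bounds the nonlinear phase. No bound on the rate of variation is required (Theorem 2).
3. The small phase condition implies $\mathcal L_2$ stability for time-invariant, incrementally stable systems with static characteristics, one of which is strictly proper (Theorems 3 and 4). The off-axis circle criterion [7] thereby extends to nonsymmetric Jacobians, for which Zames–Falb multipliers [8] are not valid in general [9].
4. Krasovskii's theorem [10] holds with a complex, non-Hermitian Lyapunov matrix $Z$ satisfying $\mathrm{He}(jZ)>0$ (Theorem 5). This covers systems whose associated linear differential inclusion is unstable.

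Section II gives the preliminaries and explains the choice of weight. Section III defines and computes the phase. Section IV contains the small phase theorems, and Section V treats global stability. Section VI relates the results to existing notions, and Section VII concludes. The proofs are collected in the Appendix.

## II. Preliminaries and Motivations

For a square matrix, $\mathrm{He}(A)=(A+A^*)/2$, while $\mathrm{Re}\,A$ is the entrywise real part. The Jacobian of a map $F$ is denoted by $F'$.

### A. Signal Spaces, Operators and Systems

Let $\mathcal L_2$ be the space of square-integrable real vector signals on $\mathbb R$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_2$. Put $\mathcal W=\{u\in\mathcal L_2:\dot u\in\mathcal L_2\}$ and $\hat u(\omega)=\int u(t)e^{-j\omega t}dt$.

A *system* is a causal map $\boldsymbol P:\mathcal L_2\to\mathcal L_2$ with $\boldsymbol P0=0$ and equally many inputs and outputs. By causality, it also acts on the extended space $\mathcal L_{2e}[0,\infty)$. Truncation at time $T$ is denoted by $\boldsymbol\Gamma_T$.

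**Definition 1.** A system $\boldsymbol P$ is *regular* if it has the following three properties.

- It commutes with time shifts.
- It is incrementally stable: $\|\boldsymbol Pu-\boldsymbol Pv\|_2\le L\|u-v\|_2$ for some $L$.
- It has a *static characteristic*: there are a Lipschitz map $P_0:\mathbb R^n\to\mathbb R^n$ with $P_0(0)=0$ and a constant $c$ such that
$$\|\boldsymbol Pu-P_0(u)\|_2\le c\|\dot u\|_2,\qquad u\in\mathcal W.\tag{1}$$

It is *strictly proper* if it maps $\mathcal L_2$ into $\mathcal W$ and $\|\frac d{dt}\boldsymbol Pu\|_2\le c\|u\|_2$ for some $c$.

Stable rational LTI systems, delays, and Lipschitz static maps vanishing at zero are regular. A further class consists of the *contracting models*
$$\dot x=f(x,u),\qquad y=h(x,u).\tag{2}$$
Here $f$ and $h$ are $C^1$, have bounded Jacobians and vanish at the origin, and $\mathrm{He}(Xf_x)\le-I$ everywhere for some real matrix $X>0$.

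**Lemma 1.** *A contracting model, started at rest, defines a regular system whose state belongs to $\mathcal W$. The system is strictly proper if $h$ does not depend on $u$.*

### B. The Hilbert Transform and the Choice of Weight

For a continuous weight $w:[0,\infty)\to[0,\infty)$ of at most polynomial growth, let
$$[u,y]_w=\frac1\pi\int_0^\infty w(\omega)\,\hat u(\omega)^*\hat y(\omega)\,d\omega .$$
The phase in [1] is the range of the angle of
$$[u,y]_1=\langle u,y\rangle+j\langle u,\boldsymbol Hy\rangle,$$
where $\boldsymbol H$ is the Hilbert transform. For LTI systems, every weight that is positive on $(0,\infty)$ gives the same phase. For nonlinear systems the weight matters.

**Example 1.** Apply the unit saturation to $u=\delta^{-1}1_{[-\delta,0)}+1_{[0,1]}$, where $0<\delta<1$. Then $y=1_{[-\delta,1]}$ and $\langle u,y\rangle=2$, whereas
$$\langle u,\boldsymbol Hy\rangle=-\frac{\delta^{-1}-1}{\pi}\int_0^\delta\log\frac{1+t}{t}\,dt\longrightarrow-\infty\qquad(\delta\to0).$$
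Time reversal changes the sign. Hence saturation has phase $[-\pi/2,\pi/2]$ for $w=1$, although its describing function is real.

It is natural to require that a nonlinear resistor carry no reactive energy. This requirement determines the weight.

**Proposition 1.** *The number $[u,h(u)]_w$ is real for every scalar Schwartz signal $u$ and every smooth, increasing, Lipschitz function $h$ with $h(0)=0$ if and only if $w(\omega)=c\omega$ for a constant $c$.*

Accordingly, for a complex matrix $Z$ we define
$$[u,Zy]=\frac1\pi\int_0^\infty\omega\,\hat u(\omega)^*Z\hat y(\omega)\,d\omega,\qquad \|u\|_{\mathcal D}^2=[u,u].$$
Let $\mathcal D=\{u\in\mathcal L_2:\|u\|_{\mathcal D}<\infty\}$, the Sobolev space of order $1/2$. The pairing is invariant under a rescaling of time. Plancherel's theorem gives
$$\mathrm{Re}[u,y]=\frac1{2\pi}\int_{\mathbb R}\frac{\langle u(\cdot+s)-u,\;y(\cdot+s)-y\rangle}{s^2}\,ds,\qquad \mathrm{Im}[u,y]=-\langle u,\dot y\rangle,\tag{3}$$
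where the second identity requires $y\in\mathcal W$. The Cauchy–Schwarz inequality gives
$$|[u,Zy]|\le\|Z\|\min\big\{\|u\|_{\mathcal D}\|y\|_{\mathcal D},\ \|\dot u\|_2\|y\|_2,\ \|u\|_2\|\dot y\|_2\big\}.\tag{4}$$
If $\boldsymbol P$ commutes with shifts and has Lipschitz constant $L$, then (3) and difference quotients show that
$$\|\boldsymbol Pu\|_{\mathcal D}\le L\|u\|_{\mathcal D},\qquad \|\tfrac d{dt}\boldsymbol Pu\|_2\le L\|\dot u\|_2.\tag{5}$$

## III. Nonlinear System Phases

### A. The Dirichlet Phase

**Definition 2.** Let $\boldsymbol P$ be regular and let $0\le b-a\le\pi$. We say that $\boldsymbol P$ has *Dirichlet phase in* $[a,b]$ if
$$[u,\boldsymbol Pu]\in\{re^{j\theta}:r\ge0,\ a\le\theta\le b\},\qquad u\in\mathcal D.$$
It is *sectorial in* $[a,b]$ if, in addition, there is $\epsilon>0$ such that
$$\mathrm{Re}\big(e^{-j(a+b)/2}[u,\boldsymbol Pu]\big)\ge\epsilon\|\boldsymbol Pu\|_{\mathcal D}^2,\qquad u\in\mathcal D.$$

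From now on, "phase" means Dirichlet phase.

**Proposition 2.** *Let $\boldsymbol P$ be regular.*

*(a) If $\boldsymbol P$ is LTI with $P(s)\in\mathcal{RH}_\infty^{n\times n}$, it has phase in $[a,b]$ if and only if $\xi^*P(j\omega)\xi$ lies in that sector for all $\omega\ge0$ and $\xi\in\mathbb C^n$.*

*(b) If $\boldsymbol P$ is incrementally passive, it has phase in $[-\pi/2,\pi/2]$.*

*(c) It has phase in $[-\pi,0]$ if and only if $\langle u,\frac d{dt}\boldsymbol Pu\rangle\ge0$ for all $u\in\mathcal W$.*

Statement (a) recovers the LTI phase of [1], [2]. The inequality in (c) is the finite-energy form of the counterclockwise property [4].

### B. The Phase of Static Nonlinearities

For a Hermitian matrix $\Pi$ with blocks $\Pi_{ik}$, write
$$Q_\Pi(u,y)=[u,\Pi_{11}u]+2\,\mathrm{Re}[u,\Pi_{12}y]+[y,\Pi_{22}y].$$
The next theorem is the basis of the paper.

**Theorem 1 (Jacobian transfer theorem).** *Let $F:\mathbb R^n\to\mathbb R^m$ be Lipschitz with $F(0)=0$. Let $\Pi$ be complex Hermitian with $\Pi_{22}\le0$. The following statements are equivalent.*

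*(a) Wherever $J=F'(x)$ exists,*
$$\begin{bmatrix}I\\J\end{bmatrix}^*\Pi\begin{bmatrix}I\\J\end{bmatrix}\ge0.\tag{6}$$

*(b) $Q_\Pi(u,F(u))\ge0$ for all $u\in\mathcal D$.*

*(c) $Q_\Pi(u,F(u))\ge0$ for all $u\in\mathcal W$.*

The theorem fails for time-varying gains. A real scalar $k(t)$ satisfies $\mathrm{Im}(\bar\xi k\xi)=0$, but $\mathrm{Im}[u,ku]=\int ku\dot u\,dt$ need not vanish.

For a monotone Lipschitz map $F:\mathbb R^n\to\mathbb R^n$, define its *Jacobian phase*
$$\phi(F)=\sup\big\{|\angle\,\xi^*F'(x)\xi| : \xi\in\mathbb C^n,\ \xi^*F'(x)\xi\ne0\big\}\in[0,\pi/2],$$
where $x$ ranges over the points of differentiability and $\sup\emptyset=0$.

**Corollary 1.** *A monotone Lipschitz map $F$ with $F(0)=0$ has phase in $[-\phi(F),\phi(F)]$, and in no smaller interval unless $F=0$. If $\phi(F)<\pi/2$, it is sectorial in this interval.*

In particular, saturation and all Lipschitz gradients of convex functions have phase zero. In general, the size of the Jacobians and their variation with $x$ play no role.

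### C. The Phase of State-Space Systems

**Theorem 2.** *Let $\boldsymbol P$ be given by a contracting model (2).*

*(a) Let $\Pi$ be Hermitian with $\Pi_{22}\le0$. Suppose that a constant complex matrix $Z$ satisfies $\mathrm{He}(jZ)\ge0$ and*
$$\mathrm{Re}\,\xi^*Z(f_x\xi+f_u\upsilon)\le\begin{bmatrix}\upsilon\\h_x\xi+h_u\upsilon\end{bmatrix}^*\Pi\begin{bmatrix}\upsilon\\h_x\xi+h_u\upsilon\end{bmatrix}\tag{7}$$
*at every $(x,u)$ and for all complex vectors $\xi,\upsilon$. Then $Q_\Pi(u,\boldsymbol Pu)\ge0$ for all $u\in\mathcal D$.*

*(b) If $\boldsymbol P$ has phase in $[a,b]$, then so does its linearization at every equilibrium $(\bar x,\bar u)$.*

For an LTI system, (7) is the half-axis inequality of the generalized Kalman–Yakubovich–Popov lemma [3]. Statement (a) shows that the same finite-dimensional certificate applies to nonlinear models. Statement (b) bounds the phase from the other side.

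**Example 2.** Consider $\dot x=-F(x)+u$, $y=x$. Assume that $F$ is $C^1$ and Lipschitz, $F(0)=0$, and $\mathrm{He}\,F'\ge\mu I$ with $\mu>0$. Put $\phi=\phi(F)$. For $0\le\alpha\le\pi/2-\phi$, the matrix $Z=e^{-j\alpha}I$ satisfies (7) with right-hand side
$$\mathrm{Re}(e^{j\alpha}\upsilon^*\xi)-\mu\cos(\alpha+\phi)|\xi|^2.$$
Thus the system is sectorial in $[-\pi/2,\phi]$. Its linearizations are $(sI+F'(\bar x))^{-1}$, so (b) shows that this interval is exact. A gradient flow of this form has phase exactly $[-\pi/2,0]$.

## IV. Nonlinear Small Phase Theorems

The feedback system $\boldsymbol P\,\#\,\boldsymbol C$ is
$$u_1=e_1-\boldsymbol Cu_2,\qquad u_2=e_2+\boldsymbol Pu_1.$$
It is *well-posed* if the map $u\mapsto e$ has a causal inverse on $\mathcal L_{2e}[0,\infty)$. It is *stable* if, moreover, $\|\boldsymbol\Gamma_Tu\|_2\le c\|\boldsymbol\Gamma_Te\|_2$ with $c$ independent of $e$ and $T$.

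As in [1], [11], we assume that $\boldsymbol P\,\#\,(\tau\boldsymbol C)$ is well-posed for all $\tau\in[0,1]$. This is automatic for Lipschitz state-space models when $\boldsymbol P$ has no feedthrough.

**Theorem 3 (Small phase theorem).** *Let $\boldsymbol P$ and $\boldsymbol C$ be regular, with $\boldsymbol P$ strictly proper. Suppose that they have phase in $[a_1,b_1]$ and $[a_2,b_2]$, respectively, and that one of them is sectorial in its interval. Then $\boldsymbol P\,\#\,\boldsymbol C$ is stable if*
$$b_1+b_2<\pi,\qquad a_1+a_2>-\pi.\tag{8}$$

The conclusion is ordinary $\mathcal L_2$ stability, even though the weight vanishes at zero frequency. The missing low-frequency information is recovered by applying the implication (c)$\Rightarrow$(a) of Theorem 1 to the static characteristics.

Gain and phase information can also be combined.

**Theorem 4 (Generalized small phase theorem).** *Let $\boldsymbol P$ and $\boldsymbol C$ be regular, with $\boldsymbol P$ strictly proper. Let $\Pi$ be complex Hermitian with $\Pi_{11}\ge0$ and $\Pi_{22}\le0$. Then $\boldsymbol P\,\#\,\boldsymbol C$ is stable if, for some $\epsilon>0$ and all $x,v\in\mathcal D$,*
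$$Q_\Pi(x,\boldsymbol Cx)\ge0,\qquad Q_\Pi(\boldsymbol Pv,-v)\le-\epsilon\|\boldsymbol Pv\|_{\mathcal D}^2.\tag{9}$$

### A. An Application to Multivariable Lur'e Systems

**Corollary 2 (Multivariable off-axis circle criterion).** *Let $P(s)\in\mathcal{RH}_\infty^{n\times n}$ be strictly proper, and let $F:\mathbb R^n\to\mathbb R^n$ be Lipschitz with $F(0)=0$. Then $P\,\#\,F$ is stable in each of the following cases.*

*(a) The Jacobians of $F$ satisfy (6), where $\Pi_{11}\ge0$ and $\Pi_{22}\le0$, and for some $\epsilon>0$,*
$$\begin{bmatrix}P(j\omega)\\-I\end{bmatrix}^*\Pi\begin{bmatrix}P(j\omega)\\-I\end{bmatrix}\le-\epsilon P(j\omega)^*P(j\omega)\quad\text{for all }\omega\ge0.$$

*(b) The map $F$ is monotone with $\phi(F)<\pi/2$, and $P$ has phase in $[a,b]$, where $b+\phi(F)<\pi$ and $a-\phi(F)>-\pi$.*

Nothing is required at negative frequencies in (a). For a scalar map with slopes in $[0,k]$, the form $\mathrm{Re}((k+j\beta)\bar xy)-|y|^2$ with real $\beta$ gives the criterion of Cho and Narendra [7].

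Statement (b) is sharp. Let $P=gI_n$ with $n\ge2$, and suppose that $-1/g(j\omega_0)=\rho e^{j\psi}$ with $|\psi|<\pi/2$. Let $F$ be $\rho$ times a rotation by $\psi$ in one plane. Then $\phi(F)=|\psi|$, and the loop has a pole at $j\omega_0$.

**Example 3.** The phase of $g(s)=(s+5)/(s+1)^2$ ranges from $0$ down to about $-113.3^\circ$, a value attained at $\omega=\sqrt{15}$. Hence $gI_n\,\#\,F$ is stable for every monotone Lipschitz $F$ with $F(0)=0$ and $\phi(F)\le66^\circ$. This holds in every dimension and for every Lipschitz constant. A constant matrix of phase less than $67^\circ$ already destabilizes the loop.

## V. Global Stability via Complex Lyapunov Matrices

Hurwitz Jacobians alone do not imply global stability [12]. Krasovskii's theorem adds a common real Lyapunov matrix. We now allow this matrix to be complex. No global Lipschitz bound is needed in statements (a) and (b).

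**Theorem 5 (Complex Krasovskii theorem).** *Consider $\dot x=f(x)$ with $f\in C^1(\mathbb R^n,\mathbb R^n)$. Suppose that $Z\in\mathbb C^{n\times n}$ and $\epsilon\ge0$ satisfy*
$$\mathrm{He}(jZ)>0,\qquad \mathrm{He}\big(Zf'(x)\big)\le-\epsilon I\quad\text{for all }x.\tag{10}$$

*(a) Every solution that is bounded on $[0,\infty)$ satisfies $\int_0^\infty|\dot x|^2dt<\infty$, and all its limit points are equilibria.*

*(b) Suppose that $\epsilon>0$ and that some real Hurwitz matrix $A$, for example one of the Jacobians, satisfies $\mathrm{He}(ZA)\le-\epsilon I$. Then there is exactly one equilibrium, and it is globally asymptotically stable.*

*(c) If $f'$ is bounded, then $\mathrm{He}(jZ)\ge0$ suffices in (b), and the stability is globally exponential.*

A real $Z>0$ in (c) gives Krasovskii's theorem for bounded Jacobians. The choice $Z=-jI$ in (a) covers all $C^1$ gradient fields. Other choices give new conclusions, as the following application shows.

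Consider a damped mechanical system
$$\ddot q+\gamma\dot q+F(q)=0,\qquad q\in\mathbb R^n,\quad\gamma>0.\tag{11}$$
If $F$ has no potential, it can feed energy into an oscillation, which is known as flutter. For $\ell>0$ and $0<\phi<\pi/2$, let $\mathcal F(\ell,\phi)$ consist of the strongly monotone $C^1$ maps with $\phi(F)\le\phi$ and $F'^TF'\le\ell\,\mathrm{He}\,F'$. The last condition says that $F$ is $1/\ell$-cocoercive.

**Corollary 3 (Exact flutter threshold).** *Let $n\ge2$. System (11) has a globally exponentially stable equilibrium for every $F\in\mathcal F(\ell,\phi)$ if and only if*
$$\gamma>\sqrt\ell\,\sin\phi.$$
*The same condition is necessary when only linear maps $F$ are allowed.*

This threshold connects two known cases. Any positive damping suffices for a convex potential, whereas a general cocoercive force requires $\gamma^2>\ell$ [13].

A real common Lyapunov matrix cannot give Corollary 3. For small $\gamma$, parametric resonance destabilizes $\ddot q+\gamma\dot q+k(t)q=0$ with a suitable $k(t)\in[\ell/2,\ell]$, although every frozen value of $k$ has phase zero.

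## VI. Connections to Existing Notions

### A. The Hilbert Transform Phase

Definition 2 and the form of (8) follow [1]. Formally, the Dirichlet phase is the multiplier-based phase of [1] for the multiplier $|\omega|$. That multiplier is unbounded and vanishes at zero, so the generalized small phase theorem of [1] does not apply to it.

Neither notion contains the other. The phase of [1] also covers time-varying systems, and it is informative for nonmonotone sector-bounded maps. Our results use time invariance and incremental bounds.

### B. Multipliers and Integral Quadratic Constraints

For gradients of convex functions, $\mathrm{Re}[u,F(u)]\ge0$ is a limiting Zames–Falb inequality [8], and $\mathrm{Im}[u,F(u)]=0$ is Popov's identity. The latter also appears among the frequency-power formulas of circuit theory [14]. Safonov and Kulkarni [9] showed that a multivariable nonlinearity admits the whole Zames–Falb class only if it is such a gradient.

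Theorem 1 goes beyond these facts when the Jacobian is nonsymmetric. The circulation $\mathrm{Im}[u,F(u)]$ then no longer vanishes, and for $\phi(F)<\pi/2$ it is bounded by the real part with the best constant $\tan\phi(F)$. The homotopy step in the proof of Theorem 4 is that of [11], as used in [1].

### C. Harmonic Extension and Spanning Surfaces

The representation of $\|u\|_{\mathcal D}^2$ as a Dirichlet integral is classical; see [15]. Its use for proving inequalities for scalar monotone functions appears in [16]. Kaplan [17] combined the Hilbert transform with half-order derivatives to obtain coercivity for linear parabolic equations.

Surfaces spanning closed orbits underlie the Bendixson criteria of [18], which assume contraction of areas. The strategy of proving that a basin of attraction has no boundary goes back to Hartman and Olech [19].

## VII. Conclusion

With the weight $\omega$, complex Jacobian inequalities that are concave in the Jacobian pass to nonlinear signals without loss. This gives a signed nonlinear phase that is exact for monotone static maps and has a finite-dimensional test for contracting models. It also yields small phase theorems and a complex form of Krasovskii's theorem.

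The test (7) is sufficient, and we do not claim that it is necessary for general nonlinear dynamics. We also leave open whether strict properness can be removed from Theorems 3 and 4.

## Appendix

The letter $c$ denotes constants that do not depend on the signals and may change from line to line. We use two elementary facts.

**(F1) Semicontinuity.** Suppose that $y_k\to y$ in $\mathcal L_2$ and that $\|y_k\|_{\mathcal D}$ is bounded. Then $\sqrt\omega\,\hat y_k\to\sqrt\omega\,\hat y$ weakly in $L^2(0,\infty)$. Hence $[u,Zy_k]\to[u,Zy]$ for $u\in\mathcal D$. If $\Pi_{22}\le0$, it follows that $Q_\Pi(u,y)\ge\limsup_kQ_\Pi(u,y_k)$.

**(F2) Cutoffs.** There are smooth, compactly supported functions $\chi_k:\mathbb R\to[0,1]$ with $\chi_k=1$ on $[-k,k]$ and $\|\chi_k\|_{\mathcal D}\to0$.

To construct them, fix a smooth cutoff $\chi$ equal to one on $[-1,1]$ and put
$$\chi_k(t)=\frac1k\sum_{i=k+1}^{2k}\chi(4^{-i}t).$$
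By (4), the pairing of the dilates with indices $i$ and $l$ has modulus at most $c\,2^{-|i-l|}$. Thus $\|\chi_k\|_{\mathcal D}^2\le c/k$.

### Proof of Lemma 1

If $z$ is the difference of the states produced by inputs $u$ and $v$, then
$$\tfrac12\tfrac d{dt}z^TXz\le-|z|^2+c|z||u-v|.$$
Integration from rest gives $\|z\|_2\le c\|u-v\|_2$. The input-to-state map therefore extends from inputs supported on right half-lines to all of $\mathcal L_2$. The extension is causal, commutes with shifts and is Lipschitz, and the same holds for the input-to-output map. Moreover, $\|\dot x\|_2\le c\|u\|_2$ by (2). This gives $x\in\mathcal W$ and the claim about strict properness.

For constant $\bar u$, the strongly monotone map $-Xf(\cdot,\bar u)$ has a unique zero $x_0(\bar u)$, which is Lipschitz in $\bar u$. For $u\in\mathcal W$, the signal $z=x-x_0(u)$ belongs to $\mathcal W$ and satisfies
$$\tfrac12\tfrac d{dt}z^TXz\le-|z|^2+c|z||\dot u|.$$
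Integration over $\mathbb R$ gives $\|z\|_2\le c\|\dot u\|_2$. Hence (1) holds with $P_0(\bar u)=h(x_0(\bar u),\bar u)$. ∎

### Proof of Proposition 1

If $w=c\omega$, the imaginary part is $c\int h(u)\dot u\,dt=0$.

Conversely, fix $u$ and choose $h(x)=x+\delta x^2$ on the range of $u$, with $\delta>0$ small. Then $\mathrm{Im}[u,u^2]_w=0$. Let $\tilde w$ be the odd extension of $w$. Writing the transform of $u^2$ as a convolution and symmetrizing, we obtain
$$\iint\big(\tilde w(\omega_1)+\tilde w(\omega_2)+\tilde w(\omega_3)\big)\hat u(\omega_1)\hat u(\omega_2)\hat u(\omega_3)\,d\omega_1d\omega_2=0,$$
where $\omega_3=-\omega_1-\omega_2$.

By polarization, the associated symmetric trilinear form vanishes on real Schwartz functions, and hence on complex ones. Concentrating the three transforms near $\omega_1,\omega_2,\omega_3$ gives $w(\omega_1+\omega_2)=w(\omega_1)+w(\omega_2)$ for all $\omega_1,\omega_2>0$. Since $w$ is continuous, it is linear. ∎

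### Proof of Proposition 2

In (a), sufficiency follows because the sector is a closed convex cone. For necessity, fix $\omega_0>0$ and take $u=\beta(t/\lambda)\mathrm{Re}(e^{j\omega_0t}\xi)$, where $\beta$ is a nonzero real test function. As $\lambda\to\infty$,
$$\lambda^{-1}[u,\boldsymbol Pu]\to\tfrac12\omega_0\|\beta\|_2^2\,\xi^*P(j\omega_0)\xi.$$
The case $\omega_0=0$ follows by continuity.

Statement (b) follows from (3) and time invariance.

Statement (c) follows from (3) for inputs in $\mathcal W$. For $u\in\mathcal D$, choose $u_k\in\mathcal W$ converging to $u$ in both $\|\cdot\|_2$ and $\|\cdot\|_{\mathcal D}$. Then $[u_k,\boldsymbol Pu_k]\to[u,\boldsymbol Pu]$ by (4), (5) and (F1). ∎

### Proof of Theorem 1

*Step 1: A boundary identity.* On the half-plane $\{(t,\sigma):\sigma>0\}$, put $\partial V=-V_\sigma-jV_t$. For $u\in\mathcal D$, let $U$ be its harmonic extension, so that $\hat U(\omega,\sigma)=e^{-|\omega|\sigma}\hat u(\omega)$. Then
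$$\widehat{\partial U}=2\omega e^{-\omega\sigma}\,\hat u(\omega)\,1_{\omega>0},\qquad \iint|\nabla U|^2=\|u\|_{\mathcal D}^2.$$

Let $V$ be any real vector function with square-integrable gradient such that $V(\cdot,\sigma)\to v$ in $\mathcal L_2$ as $\sigma\to0$, where $v\in\mathcal D$. We have $\widehat{\partial V}=\omega\hat V-\hat V_\sigma$ and $\hat V=\hat v+\int_0^\sigma\hat V_\sigma$. Fubini's theorem gives, for almost every $\omega>0$,
$$\int_0^\infty e^{-\omega\sigma}\,\widehat{\partial V}(\omega,\sigma)\,d\sigma=\hat v(\omega).$$
By Plancherel's theorem, every complex matrix $Z$ of suitable size satisfies
$$\iint(\partial U)^*Z\,\partial V\,dt\,d\sigma=[u,Zv].\tag{12}$$
The function $V$ need not be harmonic.

*Step 2: (a)$\Rightarrow$(b) when $F$ is $C^1$.* Let $y=F(u)$, which belongs to $\mathcal D$ by (5), and let $Y$ be its harmonic extension. Put
$$\xi=\partial U,\qquad \eta=\partial(F\circ U)=F'(U)\xi,\qquad \eta_0=\partial Y.$$
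Both $F\circ U$ and $Y$ have boundary value $y$. Therefore (12) gives
$$\iint\xi^*\Pi_{11}\xi=[u,\Pi_{11}u],\qquad \iint\xi^*\Pi_{12}\eta=[u,\Pi_{12}y],$$
$$\iint\eta_0^*\Pi_{22}\eta=\iint\eta_0^*\Pi_{22}\eta_0=[y,\Pi_{22}y].$$
Combining these identities yields
$$Q_\Pi(u,y)=\iint\begin{bmatrix}\xi\\F'(U)\xi\end{bmatrix}^*\Pi\begin{bmatrix}\xi\\F'(U)\xi\end{bmatrix}+\iint(\eta-\eta_0)^*(-\Pi_{22})(\eta-\eta_0).$$
Both integrals are nonnegative.

*Step 3: (a)$\Rightarrow$(b) in general.* Since $\Pi_{22}\le0$, the real matrices satisfying (6) form a closed convex set. Let $F_k$ be mollifications of $F$, shifted by constants so that $F_k(0)=0$. Their Jacobians are averages of Jacobians of $F$, so they satisfy (6) and have the same norm bound.

Dominated convergence gives $F_k(u)\to F(u)$ in $\mathcal L_2$. Step 2, (5) and (F1) now prove (b).

We record a consequence for later use. We have $F_k(x)=\bar Jx$, where $\bar J=\int_0^1F_k'(sx)\,ds$ satisfies (6). Letting $k\to\infty$ gives
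$$\begin{bmatrix}x\\F(x)\end{bmatrix}^T(\mathrm{Re}\,\Pi)\begin{bmatrix}x\\F(x)\end{bmatrix}\ge0,\qquad x\in\mathbb R^n.\tag{13}$$

*Step 4: The converse.* Clearly (b) implies (c). Assume (c), let $J=F'(x)$ exist, and let $v$ be smooth with compact support. For $\delta>0$ and large $k$,
$$F(\chi_kx+\delta v)=F(\chi_kx)+\delta y_\delta,\qquad y_\delta=\frac{F(x+\delta v)-F(x)}\delta.$$
By (F2) and (5), both $\chi_kx$ and $F(\chi_kx)$ tend to zero in $\|\cdot\|_{\mathcal D}$. Applying (c) and letting $k\to\infty$ gives $Q_\Pi(v,y_\delta)\ge0$.

As $\delta\to0$, we have $y_\delta\to Jv$ in $\mathcal L_2$, and $\|y_\delta\|_{\mathcal D}$ remains bounded. By (F1), $[v,Nv]\ge0$, where $N$ is the matrix on the left of (6).

Finally, take $v=\beta(t)\mathrm{Re}(e^{j\omega_0t}\zeta)$ with $\zeta\in\mathbb C^n$ and a nonzero real test function $\beta$. As $\omega_0\to\infty$,
$$\omega_0^{-1}[v,Nv]\to\tfrac12\|\beta\|_2^2\,\zeta^*N\zeta.$$
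Hence $N\ge0$. ∎

### Proof of Corollary 1

Apply Theorem 1 to the forms $\mathrm{Re}(e^{j\alpha}[u,y])$. It shows that the numbers $[u,F(u)]$ and the numbers $\xi^*F'(x)\xi$ lie in exactly the same closed half-planes through zero. The second set is symmetric about the real axis. This proves the first assertion.

Now let $\phi=\phi(F)<\pi/2$, and let $L$ be a Lipschitz constant of $F$. Write a Jacobian as $J=S+jT$ with $S,T$ Hermitian. Then $-S\tan\phi\le T\le S\tan\phi$. Hence $J=S^{1/2}(I+jB)S^{1/2}$ for a Hermitian $B$ with $\|B\|\le\tan\phi$, and so
$$J^TJ\le(L\sec^2\phi)\,\mathrm{He}\,J.$$
Theorem 1 gives $\|F(u)\|_{\mathcal D}^2\le(L\sec^2\phi)\,\mathrm{Re}[u,F(u)]$. ∎

### Proof of Theorem 2

(a) Apply Theorem 1 to the static map $(x,u)\mapsto(f(x,u),h(x,u))$ and to the difference of the two sides of (7). The output block of this form is $\mathrm{diag}(0,\Pi_{22})\le0$. Since $(x,u)\in\mathcal D$ by Lemma 1, we obtain
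$$Q_\Pi(u,y)\ge\mathrm{Re}[x,Z\dot x]=\frac1\pi\int_0^\infty\omega^2\,\hat x^*\mathrm{He}(jZ)\hat x\,d\omega\ge0.$$

(b) Let $\boldsymbol G$ be the linearization, and let $v$ be smooth with compact support. Put
$$u=\chi_k\bar u+\delta v,\qquad y_{k,\delta}=\delta^{-1}\big(\boldsymbol Pu-\boldsymbol P(\chi_k\bar u)\big).$$
Then $\|y_{k,\delta}\|_2\le L\|v\|_2$. By (4), (5) and (F2),
$$[u,\boldsymbol Pu]-\delta^2[v,y_{k,\delta}]\to0\qquad(k\to\infty).$$

By contraction, the state produced by $\chi_k\bar u$ is uniformly bounded and tends to $\bar x$ locally uniformly in time. Hence $y_{k,\delta}$ tends locally uniformly to the corresponding difference quotient at the equilibrium. As $\delta\to0$, that quotient tends locally uniformly to $\boldsymbol Gv$.

Both limits also hold weakly in $\mathcal L_2$, because of the norm bound. The functional $[v,\cdot]$ is bounded on $\mathcal L_2$ by (4). Thus $[v,\boldsymbol Gv]$ lies in the given sector, and density extends this to all $v\in\mathcal D$. ∎

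### Proof of Theorem 3

Consider the intervals
$$I_1=[-\pi/2-a_1,\ \pi/2-b_1],\qquad I_2=[b_2-\pi/2,\ a_2+\pi/2].$$
For $\alpha\in I_1$ we have $\mathrm{Re}(e^{j\alpha}[v,\boldsymbol Pv])\ge0$. For $\alpha\in I_2$ we have $\mathrm{Re}(e^{-j\alpha}[x,\boldsymbol Cx])\ge0$. By (8), the left endpoint of each interval is less than the right endpoint of the other. Hence their relative interiors share a point $\alpha$.

For the sectorial system, the strict inequality holds at the midpoint $\alpha_0$ of its interval. If $\alpha\ne\alpha_0$, choose $\alpha_1$ in that interval slightly beyond $\alpha$. Then $e^{j\alpha}$ is a combination of $e^{j\alpha_0}$ and $e^{j\alpha_1}$ with positive coefficients, so strictness also holds at $\alpha$. Consequently,
$$\mathrm{Re}(e^{j\alpha}[v,\boldsymbol Pv])\ge\epsilon_1\|\boldsymbol Pv\|_{\mathcal D}^2,\qquad \mathrm{Re}(e^{-j\alpha}[x,\boldsymbol Cx])\ge\epsilon_2\|\boldsymbol Cx\|_{\mathcal D}^2,$$
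where $\epsilon_1,\epsilon_2\ge0$ are not both zero.

Take $Q_\Pi(x,y)=\mathrm{Re}(e^{-j\alpha}[x,y])-\epsilon_2\|y\|_{\mathcal D}^2$. By (5), condition (9) holds with $\epsilon=\epsilon_1+\epsilon_2/L^2$, where $L>0$ is a Lipschitz constant of $\boldsymbol P$. Theorem 4, proved next, applies. ∎

### Proof of Theorem 4

The function $\tau\mapsto Q_\Pi(x,\tau\boldsymbol Cx)$ is concave and is nonnegative at $0$ and $1$. Hence the first inequality in (9) holds for $\tau\boldsymbol C$ whenever $\tau\in[0,1]$. All constants below are independent of $\tau$.

*Step 1: The static characteristics are separated in $\mathcal L_2$.* Let $\boldsymbol S$ be regular, let $u\in\mathcal W$, and put $u_\lambda=u(\cdot/\lambda)$. By (1), (4) and (5),
$$\|\boldsymbol Su_\lambda-S_0(u_\lambda)\|_{\mathcal D}^2\le c\|\dot u_\lambda\|_2^2=c\|\dot u\|_2^2/\lambda.$$
The pairing is invariant under time scaling. Letting $\lambda\to\infty$ therefore shows that $\tau C_0$ and $P_0$ satisfy (9) for inputs in $\mathcal W$.

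Theorem 1 applies to both maps. For $P_0$, the relevant form is $(v,p)\mapsto-Q_\Pi(p,-v)-\epsilon\|p\|_{\mathcal D}^2$, whose output block is $-\Pi_{11}-\epsilon I\le0$. Let $R$ be the quadratic form on pairs of $\mathcal L_2$ signals with matrix $\mathrm{Re}\,\Pi$. Integrating (13) in time gives
$$R(x,\tau C_0(x))\ge0,\qquad R(P_0(v),-v)\le-\epsilon\|P_0(v)\|_2^2.\tag{14}$$

We also need the estimate
$$\|\boldsymbol Su-S_0(u)\|_2\le c\|u\|_{\mathcal D},\qquad u\in\mathcal D.\tag{15}$$
To prove it, split $u=u_l+u_h$ into its parts with $|\omega|\le1$ and $|\omega|>1$. By (1) and the Lipschitz bounds, the left side is at most $c\|\dot u_l\|_2+c\|u_h\|_2$. Each of these norms is at most $\|u\|_{\mathcal D}$.

*Step 2: An a priori bound.* Let $u_1,u_2\in\mathcal L_2$, and put $e_1=u_1+\tau\boldsymbol Cu_2$ and $e_2=u_2-\boldsymbol Pu_1$. Define
$$x=\boldsymbol Pu_1,\qquad v=-\tau\boldsymbol Cx,\qquad p=\boldsymbol Pv,\qquad r=x-p,$$
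and set $E=\|e\|_2$ and $N=\|x\|_2+E$.

Incremental stability gives $\|u_1-v\|_2\le cE$ and $\|r\|_2\le cE$. The signals $u_1,u_2,v,p$ all have norm at most $cN$. By strict properness and (5), so do $\dot x,\dot p,\dot v$.

Using (9) and then (4), we find
$$\begin{aligned}\epsilon\|p\|_{\mathcal D}^2&\le Q_\Pi(x,-v)-Q_\Pi(p,-v)\\&=[r,\Pi_{11}x]+[p,\Pi_{11}r]-2\,\mathrm{Re}[r,\Pi_{12}v]\le cEN.\end{aligned}$$
Also $\|r\|_{\mathcal D}^2\le\|r\|_2\|\dot r\|_2\le cEN$. Hence $\|x\|_{\mathcal D}$ and $\|v\|_{\mathcal D}$ are at most $c\sqrt{EN}$.

By (15) and $E\le N$, the pairs $(x,\tau C_0(x))$ and $(P_0(v),-v)$ differ by at most $c\sqrt{EN}$ in $\mathcal L_2$. Both have norm at most $cN$. Subtracting the inequalities in (14) gives
$$\epsilon\|P_0(v)\|_2^2\le cN\sqrt{EN}.$$
Since $\|x-P_0(v)\|_2\le c\sqrt{EN}$, it follows that $N^2\le cN^{3/2}E^{1/2}$. Thus $N\le cE$, and
$$\|u\|_2\le c_0\|e\|_2\tag{16}$$
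for a constant $c_0$ independent of $u$ and $\tau$.

*Step 3: Homotopy.* Let $\boldsymbol E_\tau$ be the map $u\mapsto e$, and suppose that $\boldsymbol P\,\#\,(\tau\boldsymbol C)$ is stable. For $u\in\mathcal L_{2e}[0,\infty)$, the signal $\boldsymbol E_\tau^{-1}\boldsymbol\Gamma_T\boldsymbol E_\tau u$ belongs to $\mathcal L_2$ and agrees with $u$ up to time $T$. Applying (16) to it gives
$$\|\boldsymbol\Gamma_Tu\|_2\le c_0\|\boldsymbol\Gamma_T\boldsymbol E_\tau u\|_2\le c_0\|\boldsymbol\Gamma_T\boldsymbol E_{\tau'}u\|_2+c_0L_C|\tau-\tau'|\,\|\boldsymbol\Gamma_Tu\|_2,$$
where $L_C$ is a Lipschitz constant of $\boldsymbol C$.

Stability therefore extends to every $\tau'\in[0,1]$ with $c_0L_C|\tau-\tau'|\le1/2$. The loop is stable at $\tau=0$, and finitely many steps reach $\tau=1$. ∎

### Proof of Corollary 2

In case (a), Theorem 1 gives the first inequality in (9). Integrating the frequency inequality with weight $\omega$ gives the second, so Theorem 4 applies. Case (b) follows from Corollary 1 and Theorem 3. ∎

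### Proof of Theorem 5

*An estimate for closed curves.* Choose $\delta>0$ with $\mathrm{He}(jZ)\ge\delta I$. Let $z$ be any Lipschitz periodic curve with period $T$, and put $d=\dot z-f(z)$. Denote the Fourier coefficients by $z_k$ and $d_k$, and put $\omega_k=2\pi k/T$.

The harmonic extension $U=\sum_kz_ke^{j\omega_kt-|\omega_k|\sigma}$ is bounded, so $f'(U)$ is bounded. The derivation of (12), carried out for each Fourier coefficient, gives
$$\int_0^\infty\!\!\int_0^T(\partial U)^*Zf'(U)\,\partial U\,dt\,d\sigma=2T\sum_{k>0}\omega_k\,z_k^*Z(j\omega_kz_k-d_k).$$
By (10), the real part of the left side is nonpositive. The real part of the right side is at least $\delta\|\dot z\|^2-\|Z\|\|\dot z\|\|d\|$, with $L^2$ norms taken over one period. Hence
$$\|\dot z\|\le\delta^{-1}\|Z\|\,\|\dot z-f(z)\|.\tag{17}$$
The constant does not depend on the period.

(a) Follow the solution on $[0,T]$, and return to $x(0)$ along a straight segment in one unit of time. The residual of this closed curve vanishes except on the segment. There it is bounded independently of $T$, since the solution is bounded.

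By (17), $\int_0^\infty|\dot x|^2dt<\infty$. The function $f(x(t))$ is uniformly continuous, so it tends to zero. Every limit point is therefore an equilibrium.

(b) Testing (10) on real vectors shows that $-(\mathrm{Re}\,Z)f$ is strongly monotone with modulus $\epsilon$. Thus $\mathrm{Re}\,Z$ is invertible and $f$ has exactly one zero, which we move to the origin. Moreover,
$$\epsilon|x|\le\|Z\|\,|f(x)|.\tag{18}$$

The real matrices $B$ with $\mathrm{He}(ZB)\le-\epsilon I$ form a convex set. None of them has an eigenvalue on the imaginary axis. Indeed, if $B\xi=j\omega\xi$ with $\xi\ne0$, conjugation allows us to assume $\omega\ge0$, and then
$$\mathrm{Re}\,\xi^*ZB\xi=\omega\,\xi^*\mathrm{He}(jZ)\xi\ge0,$$
a contradiction. Since the set contains a Hurwitz matrix, all its members are Hurwitz. In particular, the origin is asymptotically stable, and its basin $\mathcal B$ is open.

Let $0\ne x_0\in\mathcal B$. For large $T$ we have $|x(T)|\le|x_0|$. The residual on the closing segment is then at most
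$$m(x_0)=2|x_0|+\max_{|z|\le|x_0|}|f(z)|.$$
Letting $T\to\infty$ in (17) bounds the $L^2[0,\infty)$ norm of $\dot x$ by $c\,m(x_0)$. By (18), the same kind of bound holds for $x$. Integrating $\frac d{dt}|x|^2=2x^T\dot x$ now gives
$$\sup_{t\ge0}|x(t)|+\Big(\int_0^\infty|x|^2dt\Big)^{1/2}\le c\,m(x_0).\tag{19}$$

The function $m$ is continuous. By continuous dependence on initial data, a solution starting in the closure of $\mathcal B$ obeys the same bounds on its maximal interval of existence. It is therefore global and square-integrable, and so it enters $\mathcal B$. Hence $\mathcal B$ is closed as well as open, and $\mathcal B=\mathbb R^n$.

(c) Replace $Z$ by $Z-j\delta I$ with $\delta>0$ small. Since $f'$ is bounded, the hypotheses of (b) hold with $\epsilon/2$ in place of $\epsilon$.

Now $m(x_0)\le c|x_0|$, so the right side of (19) is at most $K|x_0|$ for a constant $K$. The integral bound gives a time $t\le4K^4$ with $|x(t)|\le|x_0|/(2K)$. The supremum bound, applied from that time, gives $|x|\le|x_0|/2$ afterwards. Iteration proves exponential stability. ∎

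### Proof of Corollary 3

Put $\omega_0=\gamma\cot\phi$.

*Necessity.* Suppose that $\gamma\le\sqrt\ell\sin\phi$, and set $\rho=\gamma^2\cos\phi/\sin^2\phi$. Let $J$ be $\rho$ times a rotation by $\phi$ in one plane, and $\rho$ times the identity on the orthogonal complement.

Since $\rho/\cos\phi\le\ell$, the linear map $J$ belongs to $\mathcal F(\ell,\phi)$. It has the eigenvalue $\rho e^{-j\phi}=\omega_0^2-j\gamma\omega_0$. Hence (11) has a nonconstant periodic solution.

*Sufficiency.* Suppose that $\kappa=\gamma^2/\sin^2\phi-\ell>0$, and let $\mathrm{He}\,F'\ge\mu I$ with $0<\mu\le\ell$. Define
$$\lambda=\gamma^2+3\omega_0^2-\frac{2j\omega_0^3}\gamma,\qquad Z=\begin{bmatrix}\gamma\lambda&\lambda\\\bar\lambda-4\omega_0^2&2(\gamma-j\omega_0)\end{bmatrix}\otimes I_n.$$
Then
$$\mathrm{He}(jZ)=2\omega_0\begin{bmatrix}\omega_0^2&j\omega_0\\-j\omega_0&1\end{bmatrix}\otimes I_n\ge0.$$

In the state $(q,\dot q)$, the Jacobian of (11) is
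$$A_J=\begin{bmatrix}0&I\\-J&-\gamma I\end{bmatrix},\qquad J=F'(q).$$
For $\xi=(a,b)\in\mathbb C^{2n}$, expansion gives
$$\mathrm{Re}\,\xi^*ZA_J\xi=|Ja|^2-\mathrm{Re}(\lambda\,a^*Ja)-|(\gamma+j\omega_0)b+Ja|^2.$$

Write $z=a^*Ja$. Since $|\mathrm{Im}\,z|\le\tan\phi\,\mathrm{Re}\,z$ and $\omega_0\tan\phi=\gamma$,
$$\mathrm{Re}(\lambda z)\ge(\gamma^2+\omega_0^2)\,\mathrm{Re}\,z=(\ell+\kappa)\,\mathrm{Re}\,z.$$
We also have $|Ja|^2\le\ell\,\mathrm{Re}\,z$, which implies $\|J\|\le\ell$. Therefore
$$\mathrm{Re}\,\xi^*ZA_J\xi\le-\kappa\mu|a|^2-|(\gamma+j\omega_0)b+Ja|^2\le-\epsilon|\xi|^2$$
for some $\epsilon>0$ independent of $q$.

The same calculation applies to $J=\mu I$, for which $A_J$ is Hurwitz. Theorem 5(c) completes the proof. ∎
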